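# SHARP LOWER BOUNDS FOR PENALTY APPROACHES OF FINITE SLOPE TO DISCRETE DOUBLE OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The power penalty method approximates a discrete double obstacle problem with error $O(\lambda^{-k})$, but in computations its penalty term is smoothed and has a finite slope. We determine how accurate a method with finite slopes can be, in the maximum norm and uniformly in the dimension, for irreducibly diagonally dominant M-matrices. The method may solve any fixed number of penalized equations. At each node, its nondecreasing penalty terms and its output may depend in any continuous way on the solutions already computed at that node. If the slopes add up to $\Lambda$, the multiplier is bounded by $R$, and the obstacles are at least $\gamma$ apart, the least worst-case error is exactly $\max\{R/\Lambda-\gamma/2,\,R/(2\Lambda)\}$. One linear penalty equation attains it. For diagonal entries at most $a$ and repeated equations of slope $\lambda$, the optimal convergence factor is exactly $a/(a+\lambda)$.

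## 1. Introduction

This paper concerns the accuracy that penalty methods can reach on the following problem.

**Problem 1.** *Given an $N\times N$ matrix $A=(a_{il})$ and $b,f,g\in\mathbb R^N$ with $f<g$, find $x$ satisfying, in every component,*
$$\max\{\min\{Ax-b,\,x-f\},\,x-g\}=0 .$$

A vector $x^*$ is a solution exactly when it and its *multiplier* $r=b-Ax^*$ satisfy
$$f\le x^*\le g,\qquad r_i>0\Rightarrow x_i^*=g_i,\qquad r_i<0\Rightarrow x_i^*=f_i. \tag{1}$$

Zhang, Yang and Wang [13] approximate Problem 1 by
$$Ax-b-\lambda[x-f]_-^{1/k}+\lambda[x-g]_+^{1/k}=0, \tag{2}$$
where $[t]_\pm=\max\{\pm t,0\}$. They prove the error bound $C\lambda^{-k}$ in the maximum norm, so a power $k>1$ needs a smaller $\lambda$ than the linear penalty $k=1$. For $k>1$, however, the penalty term has unbounded slope. Their algorithm therefore applies a damped Newton method to a smoothing of (2) taken from [11]. They observe reduced rates and suspect the smoothing.

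Many remedies suggest themselves. One can change the smoothing, vary $\lambda$, extrapolate, update multipliers [10, 5], or adapt the penalty at each node. We bound what all of these can achieve together. Section 2 defines a *penalty scheme*, which solves $n$ equations whose penalty terms have slopes at most $\lambda_1,\dots,\lambda_n$ and are chosen continuously, node by node. Put
$$H(\Lambda)=\max\Big\{\frac R\Lambda-\frac\gamma2,\ \frac R{2\Lambda}\Big\},\qquad \Lambda_a=a\Big(\prod_{j=1}^n\Big(1+\frac{\lambda_j}a\Big)-1\Big),\qquad \Lambda_\infty=\sum_{j=1}^n\lambda_j .$$
Consider the problems of all dimensions that satisfy assumption (A) below, with $a_{ii}\le a$, $\|r\|_\infty\le R$ and $g_i-f_i\ge\gamma$. We prove the following.

- Every penalty scheme has worst-case error at least $H(\Lambda_a)$. This holds already for tridiagonal matrices, and also for symmetric ones (Theorem 3.2).
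- For $a=\infty$ and total slope $\Lambda$, the optimal error is exactly $H(\Lambda)$. A single linear penalty equation with shifted obstacles attains it, so none of the remedies improves even the constant (Corollary 1).
- For $a=\infty$, letting each node of a tridiagonal problem also read the data and iterates within a fixed distance gains at most a constant factor (Theorem 3.3).
- For equal slopes $\lambda$ and $a<\infty$, the optimal convergence factor per equation is exactly $a/(a+\lambda)$ (Corollary 2).

Earlier work on penalties mostly gives upper bounds for particular methods [2, 11, 12, 13], and the mesh dependence of active set methods is studied in [8]. The closest lower bounds we know concern the proximal point method in Hilbert space. Gu and Yang [3] found its exact rate, and Kim [6] accelerated it. Park and Ryu [9] determined the least residual that a deterministic method can guarantee after $n$ evaluations of a fixed resolvent. For equal slopes and $\gamma=0$, our bound $R/\Lambda_a$ has the same algebraic form as theirs.

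The theorem of [9] does not give ours. It concerns a Euclidean residual, and its proof rotates the operator, which destroys both the M-matrix property and the maximum norm. Moreover, a nonlinear penalty that changes from node to node is not an evaluation of a fixed resolvent. We argue by volume instead. The idea of comparing expansion and contraction of volume comes from data-rate theorems in control [7] and from iterated function systems [4].

Section 2 introduces penalty schemes and analyzes a single linear penalty. Section 3 proves the lower bounds. Section 4 gives an algorithm for equal slopes, Section 5 applies the results to the method of [13], and Section 6 concludes.

We work under the hypothesis of [13]:

**(A)** $A$ is irreducible, its off-diagonal entries are nonpositive, and its row sums are nonnegative and not all zero.

Then $A$ is a nonsingular M-matrix and Problem 1 has a unique solution [1, Theorem 5.1]. For $0<a\le\infty$, $R>0$ and $\gamma\ge0$, we write $\mathcal P(a,R,\gamma)$ for the class of problems described above. The vector of ones is $\mathbf 1$.

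## 2. Penalty schemes

**Definition 1.** A *penalty scheme with slopes* $\lambda_1,\dots,\lambda_n\ge0$, not all zero, consists of a nonempty compact metric space $Z$ and real functions $\phi_1,\dots,\phi_n,\psi$, all independent of the problem. For $\zeta\in Z$, it computes $x^1,\dots,x^n\in\mathbb R^N$ successively from
$$(Ax^j-b)_i+\phi_j\big(x_i^j;\ x_i^1,\dots,x_i^{j-1},f_i,g_i,\zeta\big)=0,\qquad i=1,\dots,N, \tag{3}$$
and returns $\hat x_i(\zeta)=\psi(x_i^1,\dots,x_i^n,f_i,g_i,\zeta)$. For fixed $(f_i,g_i)$, the functions are jointly continuous in their other arguments. Each $\phi_j$ is nondecreasing and $\lambda_j$-Lipschitz in its first argument. The *error* of the scheme on a problem is
$$\min_{\zeta\in Z}\|\hat x(\zeta)-x^*\|_\infty .$$

The variable $\zeta$ stands for global decisions, such as step lengths. Taking the minimum allows them to be made with full knowledge of the problem. We call $h_i=(x_i^1,\dots,x_i^n)\in\mathbb R^n$ the *history* of node $i$.

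**Lemma 2.1.** *If $A$ is a nonsingular M-matrix, the equations (3) are uniquely solvable. For fixed obstacles, $x^1,\dots,x^n$ and $\hat x$ depend continuously on $(A,b,\zeta)$.*

*Proof.* Write (3) as $Ax-b+\Phi(x)=0$. The map
$$x\mapsto(A+\lambda_jI)^{-1}(b+\lambda_jx-\Phi(x))$$
satisfies a componentwise Lipschitz condition with the nonnegative matrix $\lambda_j(A+\lambda_jI)^{-1}$, whose spectral radius is less than 1. Hence it has a unique fixed point $x$. Summing the Neumann series gives
$$|x-x'|\le A^{-1}|Ax'-b+\Phi(x')|\quad\text{for every }x'.$$
Taking for $x'$ the solution with the limiting data proves continuity, by induction on $j$. □

We also need the maximum principle, in scalar and vector form.

**Lemma 2.2.** *Assume (A).*

(i) *If $y\in\mathbb R^N$ has a positive maximum, it is attained at an index $i$ with $(Ay)_i>0$.*

(ii) *If $y_1,\dots,y_N$ lie in an inner product space and are not all zero, some $y_i$ of maximal norm satisfies $\langle y_i,\sum_l a_{il}y_l\rangle>0$.*

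*Proof.* At every maximizing index,
$$(Ay)_i=\sum_{l\ne i}|a_{il}|(y_i-y_l)+y_i\sum_l a_{il}\ge0 .$$
If equality held at all of them, irreducibility would make $y$ constant, and every row sum would vanish. This proves (i). For (ii), apply (i) to $Y_l=\|y_l\|$ and use $\langle y_i,\sum_l a_{il}y_l\rangle\ge Y_i(AY)_i$. □

The next estimate is the familiar first-order bound for the linear penalty, with an explicit constant.

**Proposition 1.** *Let $\Lambda>0$ and $s=\frac12\min\{\gamma,R/\Lambda\}$. For every problem in $\mathcal P(\infty,R,\gamma)$, the solution of*
$$Ax-b-\Lambda[x-f-s\mathbf 1]_-+\Lambda[x-g+s\mathbf 1]_+=0 \tag{4}$$
*satisfies $\|x-x^*\|_\infty\le R/\Lambda-s=H(\Lambda)$.*

*Proof.* Let $\Phi$ be the sum of the two penalty terms and put $y=x-x^*$, so that $Ay=r-\Phi$. If $y$ has a positive maximum, Lemma 2.2 gives a maximizing index with $\Phi_i<r_i$.

- If $r_i>0$, then $x_i^*=g_i$ and $\Phi_i=\Lambda(y_i+s)$. Hence $y_i<R/\Lambda-s$.
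- If $r_i\le0$, then $\Phi_i<0$, so $x_i<f_i+s$. Hence $y_i<s\le R/\Lambda-s$.

The bound for $-y$ follows by symmetry. □

## 3. Lower bounds

We look for two problems in which some node has almost the same history but different exact values. Along a chain of nodes, the choice of multipliers enlarges the set of possible error histories in the direction $\mathbf 1$. The penalties can reduce its volume only at a rate fixed by their slopes. The set must therefore contain two points that differ by a large multiple of $\mathbf 1$.

### 3.1. Triangular maps

A continuous map of $\mathbb R^n$ into itself is *triangular* if its $j$th component depends only on the coordinates $y^1,\dots,y^j$. Its *$j$th quotients* are the difference quotients of that component with respect to $y^j$.

**Lemma 3.1.** (i) *If $G$ is triangular and its $j$th quotients are at least $m_j>0$ for each $j$, then $\operatorname{vol}G(S)\ge m_1\cdots m_n\operatorname{vol}S$ for every compact $S$.*

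(ii) *Let $F_c(y)$ be continuous in $(c,y)\in J\times\mathbb R^n$, where $J\subset\mathbb R$ is compact and nonempty. Suppose each $F_c$ is triangular with $j$th quotients in $[m_j,\theta]$, where $0<m_j\le\theta<1$. Then any given point lies in a compact box $K_0$ such that the sets*
$$K_{l+1}=\bigcup_{c\in J}F_c(K_l)$$
*are compact, have positive volume, and satisfy $K_{l+1}\subset K_l$. Moreover, the diameter of $F_{c_l}\circ\dots\circ F_{c_1}(K_0)$ tends to zero as $l\to\infty$, uniformly in $c_1,\dots,c_l$.*

*Proof.* (i) Apply $G$ one coordinate at a time, in the order $n,n-1,\dots,1$. The step that changes coordinate $j$ multiplies distances on lines parallel to the $j$th axis by at least $m_j$. Fubini's theorem gives the claim.

(ii) Choose $M_1,\dots,M_n$ successively. If $|y^i|\le M_i$ for $i<j$, compactness gives $|F_c^j(y)|\le\theta|y^j|+B_j$ with a constant $B_j$. Take $M_j>B_j/(1-\theta)$, large enough for the given point. Every $F_c$ maps $K_0=\prod_j[-M_j,M_j]$ into itself. Thus the $K_l$ are compact and decreasing, and their volumes are positive by (i).

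Let $d_l^j$ be the largest width in coordinate $j$ of a set $F_{c_l}\circ\dots\circ F_{c_1}(K_0)$. Let $\mu$ be a modulus of continuity of $F$ on $J\times K_0$. Then
$$d_{l+1}^j\le\theta d_l^j+\mu\Big(\max_{i<j}d_l^i\Big),$$
where the last term is absent for $j=1$. Induction on $j$ gives $d_l^j\to0$. □

### 3.2. The sharp bound

**Theorem 3.2.** *Consider any penalty scheme with slopes $\lambda_1,\dots,\lambda_n$, and let $0<\eta<H(\Lambda_a)$. Then $\mathcal P(a,R,\gamma)$ contains a problem with a tridiagonal matrix on which the error exceeds $\eta$. It also contains such a problem with a symmetric matrix.*

*Proof.* The class shrinks when $\gamma$ increases or $a$ decreases. Also, $H$ is continuous in $\gamma$ and $\Lambda$, and $\Lambda_a\to\Lambda_\infty$ as $a\to\infty$. We may therefore assume $\gamma>0$ and $a<\infty$.

Let $\Pi$ be the projection onto $[-\gamma/2,\gamma/2]$. Let $J$ be one of the intervals
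$$\Big[-\frac\gamma2-\frac Ra,\ \frac\gamma2+\frac Ra\Big],\qquad\Big[\frac\gamma2,\ \frac\gamma2+\frac Ra\Big],$$
and put $J_0=\Pi(J)$. Write $|\cdot|$ for Lebesgue measure on the line. For $0<\theta<1$, set
$$D=\prod_{j=1}^n\Big(1+\frac{\lambda_j}a\Big),\qquad\delta=\frac{|J|-|J_0|}{\theta^{-n}D-1}-|J_0| .$$
As $\theta\to1$, the number $\theta\delta/2$ tends to $R/\Lambda_a-\gamma/2$ for the first interval and to $R/(2\Lambda_a)$ for the second. Fix $J$ and $\theta$ with $\theta\delta/2>\eta$. In Steps 1–3 we also fix $\zeta\in Z$.

*Step 1: chains.* Given obstacles and real numbers $c_i$, let $x_i^*$ be the projection of $c_i$ onto $[f_i,g_i]$. Define
$$(Ax)_i=a(x_i-\theta x_{i-1}),\quad x_0=0,\qquad r_i=a(c_i-x_i^*),\qquad b=Ax^*+r .$$
Then (1) holds. We call this problem a *chain*. Put $y_i=h_i-x_i^*\mathbf 1$ and $y_0=0$. The equations (3) at node $i$ become
$$T_i(h_i)=\theta y_{i-1}+c_i\mathbf 1, \tag{5}$$
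where
$$T_i^j(h)=h^j+a^{-1}\phi_j(h^j;h^1,\dots,h^{j-1},f_i,g_i,\zeta).$$
Solving one coordinate at a time shows that $T_i$ has a triangular inverse, with $j$th quotients in $[(1+\lambda_j/a)^{-1},1]$.

For now, give every node the obstacles $\pm\gamma/2$ and take $c_i\in J$. Then $|r_i|\le R$, and all $T_i$ equal one map $T$. Equation (5) says that $y_i=F_{c_i}(y_{i-1})$, where
$$F_c(y)=T^{-1}(\theta y+c\mathbf 1)-\Pi(c)\mathbf 1 .$$
Apply Lemma 3.1(ii) with $0\in K_0$, and put $K=\bigcap_lK_l$. Every point of $K$ is then a limit of vectors $y_l$ at the last nodes of such chains.

*Step 2: the volume estimate.* The definition of $F_c$ and the inclusion $F_c(K_l)\subset K_l$ give
$$T^{-1}(\theta K_l+J\mathbf 1)\subset K_l+J_0\mathbf 1 .$$
By Lemma 3.1(i),
$$\theta^n\operatorname{vol}(K_l+\theta^{-1}J\mathbf 1)\le D\operatorname{vol}(K_l+J_0\mathbf 1). \tag{6}$$

Let $\delta_l$ be the largest $t$ for which $K_l$ contains two points $y$ and $y+t\mathbf 1$. It is positive because $K_l$ has positive volume. For $z\in\mathbb R^n$ with $z^1=0$, consider a nonempty section $S=\{t:z+t\mathbf 1\in K_l\}$. Its diameter is at most $\delta_l$, so $|S+J_0|\le\delta_l+|J_0|$. Lengthening $J_0$ to the right adds at least the same length to $S+J_0$, beyond its right endpoint. Hence
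$$|S+\theta^{-1}J|\ge|S+J_0|+|J|-|J_0|\ge\Big(1+\frac{|J|-|J_0|}{\delta_l+|J_0|}\Big)|S+J_0| .$$
Integrating over $z$ and using (6), we obtain
$$1+\frac{|J|-|J_0|}{\delta_l+|J_0|}\le\theta^{-n}D ,$$
that is, $\delta_l\ge\delta$. By compactness, $K$ contains two points $y$ and $y+t\mathbf 1$ with $t\ge\delta$.

*Step 3: two problems that the last node cannot distinguish.* Take two sequences of chains whose final vectors $y_l$ tend to $y$ and to $y+t\mathbf 1$, respectively. Append to each chain one node with obstacles $\pm(t+\gamma)$. Give it $c=\theta t/2$ in the first sequence and $c=-\theta t/2$ in the second. Its multiplier is zero and its exact value is $c$.

In both sequences, the right side of (5) at this node tends to $\theta y+(\theta t/2)\mathbf 1$. Its history, and hence its output, therefore has the same limit in both. The exact values differ by $\theta t>2\eta$. Thus some chain satisfies $\|\hat x(\zeta)-x^*\|_\infty>\eta$.

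*Step 4: all $\zeta$ at once.* By Lemma 2.1, the chain found for $\zeta$ also works in a neighborhood of $\zeta$. Finitely many such neighborhoods cover $Z$. Form the block diagonal problem whose blocks are the corresponding chains. Its error, minimized over $Z$, exceeds $\eta$.

Since $Z$ is compact, this remains true after a small perturbation of $A$ among M-matrices, if we keep $f,g,x^*,r$ and reset $b=Ax^*+r$. Subtract a small positive number from every subdiagonal and superdiagonal entry. The resulting tridiagonal problem belongs to $\mathcal P(a,R,\gamma)$.

*Step 5: symmetric matrices.* Return to the block diagonal problem, and take an integer $m$ with $\theta(1+1/m)<1$. Replace each chain by a tree whose root is a copy of its last node, and in which every copy of node $i\ge2$ has $m$ copies of node $i-1$ as children. Copies inherit $f_i,g_i,x_i^*,r_i$. Let $A$ have diagonal entries $a$ and entries $-a\theta/m$ on the edges, and put $b=Ax^*+r$.

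This matrix is symmetric and strictly diagonally dominant. On vectors that are constant on each level of each tree, it acts as
$$a\big(x_i-\theta x_{i-1}-\theta x_{i+1}/m\big),$$
with missing neighbors omitted. By uniqueness in (3), the iterates are constant on levels and equal those for this tridiagonal matrix. As $m\to\infty$, that matrix tends to the block diagonal one, so the error exceeds $\eta$ for large $m$. Finally, join the roots by small symmetric negative entries and reset $b$ again. □

Theorem 3.2 and Proposition 1 together give the exact optimum.

**Corollary 1.** *Among all penalty schemes, with any number of equations, whose slopes add up to at most $\Lambda$, the least worst-case error on $\mathcal P(\infty,R,\gamma)$ equals $H(\Lambda)$. It is attained by (4).*

**Remark 1.** For Lipschitz schemes the chains need not be long. Let $Z$ be a point, $L\ge1$ and $\tau>0$. Suppose that $\|F_c(0)\|_\infty\le L\tau$. Suppose also that the $F_c$, and the map from the right side of (5) to the output at the appended node, are $L$-Lipschitz in the maximum norm.

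Put $\beta=(1-\theta)/(2L)$. In the norm $\max_j\beta^{j-1}|y^j|$, each $F_c$ contracts by $(1+\theta)/2$, and the ball of radius $\tau/\beta$ can serve as $K_0$. Every point of $K_l$ is then within $\tau/L$ of the final vector of a chain, in the maximum norm, once
$$l\ge\frac{2(n+1)}{1-\theta}\ln\frac1\beta .$$
Using $K_l$ in Step 3 gives error at least $\theta\delta/2-\tau$ with $l+1$ nodes. If $1-\theta$ is a fixed multiple of $1/n$, this is $O(n^2\log(2nL))$ nodes.

### 3.3. Schemes with local access to the data

Definition 1 does not let a node read $A$, $b$ or its neighbors' iterates. For tridiagonal problems, a *local scheme of radius* $\rho\in\mathbb N$ removes this restriction. At node $i$, the functions $\phi_j$ and $\psi$ may depend continuously on the rows of $A$ and on the entries of $b,f,g$ and of the earlier iterates, at all indices within distance $\rho$ of $i$. These data are listed by position relative to $i$, and there is no other dependence on $i$ or $N$. The rest of Definition 1 is unchanged, and Lemma 2.1 holds with the same proof.

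Such a scheme can perform a fixed number of residual evaluations or projected Jacobi steps between equations.

**Theorem 3.3.** *Every local scheme of finite radius, with slopes adding up to $\Lambda$, has worst-case error at least $(\ln2)R/(2\Lambda)$ on the tridiagonal problems in $\mathcal P(\infty,R,\gamma)$.*

*Proof.* Fix $0<2\eta<\Delta<R\ln2/\Lambda$. Put $p=(n+1)\rho+1$ and $M=\Delta+\gamma$. Choose $B$ large and $\theta<1$ close to 1, so that
$$\theta^p\Delta>2\eta,\qquad\theta^{n(2p+2)}\exp\Big(-\frac{\Lambda\Delta}R-\frac{(2p+1)\Lambda}B\Big)>\frac12 . \tag{7}$$
We use rows $(Ax)_i=a_i(x_i-\theta x_{i-1})$, the lower obstacle $-M$, and three kinds of node:

- a *wire node* has $a_i=B$, $b_i=0$, $g_i=M$;
- a *contact node* has $a_i=R/\Delta$, $b_i=0$, $g_i=0$;
- a *load node* with bit $c\in\{0,1\}$ has $a_i=B$, $b_i=Bc\Delta$, $g_i=M$.

A *cell* consists of $p$ wire nodes, a contact node, a load node and $p$ more wire nodes. Begin with $p+1$ wire nodes, and continue with an infinite sequence of cells whose bits contain every finite binary string. The last nodes of the initial segment and of the cells are called *junctions*. By induction, $x_i^j$ depends only on data with indices at most $i+j\rho$. Thus the scheme is well defined on this infinite chain, and a sufficiently distant truncation does not change a given output.

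The exact solution is 0 on the initial segment and at contact nodes, equals $c\Delta$ at load nodes, and is multiplied by $\theta$ at each wire node. Its multiplier lies in $[0,R]$ at contact nodes and vanishes elsewhere. At the junction ending a cell with bit $c$, the exact value is $c\theta^p\Delta$.

Fix $\zeta$, and let $o$ be a junction. We claim that, for $|i-o|\le(n+1-j)\rho$, the value $x_i^j$ is a continuous function of $x_o^1,\dots,x_o^j$ that depends only on $j$ and $i-o$. These nodes see only wire nodes. By induction on $j$, their $j$th penalty functions are determined by $x_o^1,\dots,x_o^{j-1}$. Their equations have the form
$$x_i^j+a_i^{-1}\phi_j(x_i^j;\dots)=\theta x_{i-1}^j+b_i/a_i, \tag{8}$$
and can be solved continuously for either $x_i^j$ or $x_{i-1}^j$. This proves the claim. In particular, the output at a junction is a fixed continuous function of its history.

Next, the histories at consecutive junctions $o,o'$ satisfy $h_{o'}=F_c(h_o)$, where $c$ is the intervening bit and $F_c$ is a triangular map of $\mathbb R^n$. To see this, suppose that $c,x_o^1,\dots,x_o^{j-1}$ determine the first $j-1$ iterates on $[o-\rho,o'+\rho]$. They then determine the $j$th penalty functions in the cell. Equation (8) carries $x_o^j$ through the cell, and the claim extends the $j$th iterate to $[o-\rho,o'+\rho]$. This completes the induction.

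Each use of (8) contributes a difference quotient in $[\theta(1+\lambda_j/a_i)^{-1},\theta]$. Hence Lemma 3.1 applies with $J=\{0,1\}$, and (7) gives $m_1\cdots m_n>1/2$. Choose $K_0$ to contain the history at the first junction. It then contains those at all junctions.

The subsets $F_0(K_l)$ and $F_1(K_l)$ of $K_l$ each have more than half its volume, so they meet. By compactness, some point $z$ lies in both for every $l$. By the last assertion of Lemma 3.1, there are two bit strings, ending in 0 and in 1, that map all of $K_0$ as close to $z$ as we wish. Both strings occur in our sequence. At the junctions that end them, the outputs are arbitrarily close, while the exact values differ by $\theta^p\Delta>2\eta$. So the error at some junction exceeds $\eta$.

This condition is open in $\zeta$, so finitely many junctions serve for all of $Z$. Truncate the chain far beyond them, and add a small negative superdiagonal as in Step 4 above. □

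## 4. Solution by equations of fixed slope

Corollary 1 spends the whole slope on one equation. We now show that Theorem 3.2 is also nearly attained when every equation has slope $\lambda$. The algorithm is Powell's shifted penalty method [10], with relaxation and damping. The main point of the analysis is that Lemma 2.2(ii) turns a quadratic identity at one node into a maximum norm bound independent of $N$.

Let $\Pi$ now be the projection onto $[f,g]$, and put $V(x)=x-\Pi x=[x-g]_+-[x-f]_-$.

**Algorithm 1.**

**Step 1.** Choose $\lambda>0$ and $0\le\sigma<1$. Put $\kappa=\lambda/a$, with $\kappa=0$ if $a=\infty$, and $q=(1-\sigma)/(1+\kappa+\sigma)$. Set $w^1=0$ and $j=1$.

**Step 2.** Solve $Ax^j-b+\lambda V(x^j+w^j)=0$, and put $u^j=V(x^j+w^j)$.

**Step 3.** Put $w^{j+1}=q\big((2+\kappa)u^j-w^j\big)$.

**Step 4.** If $j=n$, return $x^n$. Otherwise increase $j$ by one and repeat from Step 2.

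This is a penalty scheme in the sense of Definition 1.

**Theorem 4.1.** *For every problem in $\mathcal P(a,R,0)$, Algorithm 1 satisfies*
$$\|x^n-x^*\|_\infty\le\big(\sigma+2nq^{n-1}\big)\frac R\lambda .$$

*Proof.* If $\sigma=0$, put $\bar x=x^*$ and $\bar u=r/\lambda$. Otherwise let $\bar x$ solve $A\bar x-b+(\lambda/\sigma)V(\bar x)=0$, and put $\bar u=V(\bar x)/\sigma$. Proposition 1 with $\gamma=0$, together with $|V(\bar x)|\le|\bar x-x^*|$, shows that in both cases
$$\|\bar x-x^*\|_\infty\le\sigma R/\lambda,\qquad\|\bar u\|_\infty\le R/\lambda . \tag{9}$$
Put $\bar z=\Pi\bar x$, $\bar w=(1-\sigma)\bar u$ and $z^j=\Pi(x^j+w^j)$. Then $\bar x+\bar w=\bar z+\bar u$ and $\bar w=q((2+\kappa)\bar u-\bar w)$. Define
$$(y^j,e^j,v^j,\omega^j)=q^{1-j}\big(x^j-\bar x,\ u^j-\bar u,\ z^j-\bar z,\ w^j-\bar w\big),\qquad d^j=e^j-\omega^j .$$
These vectors satisfy
$$Ay^j=-\lambda e^j,\qquad y^j=v^j+d^j,\qquad\omega^{j+1}=(2+\kappa)e^j-\omega^j . \tag{10}$$

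Equip $\mathbb R^n$ with the inner product $\langle\xi,\chi\rangle=\sum_j(n+1-j)\xi^j\chi^j$ and its norm $\|\cdot\|$. Write $y_i=(y_i^1,\dots,y_i^n)$, and similarly for $e,v,d$. If all $y_i$ vanish, (9) finishes the proof. Otherwise Lemma 2.2(ii) gives a node $i$ with $\|y_i\|$ maximal and $\langle e_i,y_i\rangle<0$. At this node,
$$2\langle e_i,y_i\rangle+\kappa\|e_i\|^2\le0 . \tag{11}$$
This is clear if $\kappa=0$. If $\kappa>0$, the matrix $P=I-A/a$ is nonnegative with row sums at most 1, and $y_i+\kappa e_i=\sum_lp_{il}y_l$. Hence $\|y_i+\kappa e_i\|\le\|y_i\|$, which gives (11).

From now on we omit the index $i$. By (10),
$$(\omega^{j+1})^2-(\omega^j)^2=(2+\kappa)\,e^j(2d^j+\kappa e^j).$$
Multiply by $n+1-j$, sum over $j$, and use (11). This gives
$$2(2+\kappa)\langle e,v\rangle+\sum_{j=2}^{n+1}(\omega^j)^2\le n(\omega^1)^2\le n\bar u^2 . \tag{12}$$

The pairs $(z^j,u^j)$ and $(\bar z,\bar u)$ obey the sign conditions in (1). Therefore $u^j(z^j-\bar z)\ge0$ and $\bar u(\bar z-z^j)=|\bar u||z^j-\bar z|$. Since $q\le1$, it follows that $e^jv^j\ge|\bar u||v^j|$.

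If $\bar u=0$, then (12) forces all $\omega^j$ to vanish, and so $e=0$, a contradiction. We may thus divide by $|\bar u|$ in (12) to get
$$\|v\|\le\sum_j(n+1-j)|v^j|\le\frac n4|\bar u| .$$
Also, $d^j=(\omega^{j+1}-(1+\kappa)\omega^j)/(2+\kappa)$. By convexity and (12),
$$\|d\|^2\le n\sum_{j=1}^{n+1}(\omega^j)^2\le n(n+1)\bar u^2 .$$
Hence $\|y\|\le2n|\bar u|$ at the maximizing node. Every component of $x^n-\bar x$ is therefore at most $2nq^{n-1}R/\lambda$ in absolute value, and (9) completes the proof. □

**Corollary 2.** *Let $E_n$ be the infimum of the worst-case errors on $\mathcal P(a,R,\gamma)$ of penalty schemes with $n$ slopes equal to $\lambda$.*

(i) *If $a<\infty$, then*
$$\frac R{2a}\Big(\frac a{a+\lambda}\Big)^n\le E_n\le\frac{2nR}\lambda\Big(\frac a{a+\lambda}\Big)^{n-1}.$$
*Thus $E_n^{1/n}\to a/(a+\lambda)$. For fixed $n$, the error $E_n$ has exact order $\lambda^{-n}$ as $\lambda\to\infty$.*

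(ii) *If $a=\infty$ and $n\ge2$, then*
$$\frac R{2n\lambda}\le E_n\le\frac{(3+\ln n)R}{n\lambda}.$$

*Proof.* The lower bounds follow from Theorem 3.2, since $H(\Lambda)\ge R/(2\Lambda)$. For the upper bound in (i), take $\sigma=0$ in Theorem 4.1. For (ii), take $\sigma=\ln n/(n-1)$. Then $\sigma\le(1+\ln n)/n$ and $q\le\exp(-2\sigma)$, so $2nq^{n-1}\le2/n$. □

## 5. Examples

We apply the lower bounds to the method of [13] and to its natural refinements.

**Example 1.** For $k\ge1$, the smoothing used in [13] replaces $[z]_+^{1/k}$ by
$$W(z)=\begin{cases}z^{1/k},&z\ge\epsilon,\\ (3-1/k)\epsilon^{1/k-2}[z]_+^2+(1/k-2)\epsilon^{1/k-3}[z]_+^3,&z<\epsilon.\end{cases}$$
This function is nondecreasing and continuously differentiable. Maximizing the quadratic $W'$ on $[0,\epsilon]$ shows that the penalty term $\Phi(x)=\lambda W(x-g)-\lambda W(f-x)$ has slope
$$\frac{(3k-1)^2}{3k(2k-1)}\,\lambda\epsilon^{1/k-1}\le\frac32\lambda\epsilon^{1/k-1}.$$

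Suppose we solve $n$ such equations with parameters at most $\lambda$. We may shift the obstacles, update multipliers, extrapolate and project, all by continuous nodewise rules. By Theorem 3.2, the worst-case error on $\mathcal P(\infty,R,\gamma)$ is still at least
$$\frac{R\,\epsilon^{1-1/k}}{3n\lambda}. \tag{13}$$
For $k>1$, a uniform bound $C(R/\lambda)^k$ therefore requires
$$\epsilon\le(3nC)^{k/(k-1)}(R/\lambda)^k .$$
For every choice of $k$ and $\epsilon$, equation (4) with the same total slope is at least as accurate in the worst case.

**Example 2.** A damped Newton step for the smoothed equation solves
$$A\tilde x-b+\Phi(x)+\Phi'(x)(\tilde x-x)=0$$
and moves to $x+\nu(\tilde x-x)$. Suppose that each component of the initial guess is a fixed function of $(f_i,g_i)$. Then $n$ steps form a penalty scheme in which $\zeta\in[0,1]^n$ lists the step lengths. Hence (13) holds after $n$ steps, for every line search and every continuous nodewise postprocessing of the iterates.

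**Remark 2.** The unsmoothed equation (2) with $k>1$ has infinite slope, so our bounds do not conflict with the estimate $C\lambda^{-k}$ of [13]. In that equation the size of $\lambda$ depends on the units: multiplying $b,f,g$ by $\tau>0$ and dividing the solution by $\tau$ replaces $\lambda$ by $\lambda\tau^{1/k-1}$. Slopes are unchanged by this operation.

## 6. Conclusions

For continuous nodewise schemes, the total slope of the penalty terms determines the best accuracy that can be guaranteed uniformly under (A), and one linear penalty equation attains it. When the diagonal of $A$ is bounded, uniform order $k$ in the slope needs at least $k$ equations, and $\lceil k\rceil$ suffice.

These are worst-case statements over all dimensions. They do not cover discontinuous rules or rules with unrestricted access to $A$, and they do not exclude better rates for a particular family such as the discrete Laplacian. We have not determined whether the logarithm in Corollary 2(ii) can be removed, or the best constant in Theorem 3.3.

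## REFERENCES

[1] O. Bokanowski, S. Maroso and H. Zidani, Some convergence results for Howard's algorithm, *SIAM J. Numer. Anal.*, **47** (2009), 3001–3026.

[2] P. E. Farrell, M. Neilan, C. Parker and L. R. Scott, On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems, preprint, 2026, arXiv:2605.27069.

[3] G. Gu and J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, 2019, arXiv:1904.05495.

[4] J. E. Hutchinson, Fractals and self similarity, *Indiana Univ. Math. J.*, **30** (1981), 713–747.

[5] T. Kärkkäinen, K. Kunisch and P. Tarvainen, Augmented Lagrangian active set methods for obstacle problems, *J. Optim. Theory Appl.*, **119** (2003), 499–533.

[6] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.*, **190** (2021), 57–87.

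[7] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, Feedback control under data rate constraints: An overview, *Proc. IEEE*, **95** (2007), 108–137.

[8] I. P. A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, preprint, 2026, arXiv:2607.26622.

[9] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in *Proceedings of the 39th International Conference on Machine Learning*, PMLR **162**, 2022.

[10] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (ed. R. Fletcher), Academic Press, 1969, 283–298.

[11] S. Wang, X. Q. Yang and K. L. Teo, Power penalty method for a linear complementarity problem arising from American option valuation, *J. Optim. Theory Appl.*, **129** (2006), 227–254.

[12] J. H. Witte and C. Reisinger, A penalty method for the numerical solution of Hamilton-Jacobi-Bellman (HJB) equations in finance, *SIAM J. Numer. Anal.*, **49** (2011), 213–231.

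[13] K. Zhang, X. Yang and S. Wang, Solution method for discrete double obstacle problems based on a power penalty approach, *J. Ind. Manag. Optim.*, **18** (2022), 1261–1274.
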